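# How Fast One Can Learn to Use Expert Advice without Seeing the Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of independent experts of unknown competence estimates $n$ binary events whose actual values are never revealed. Mitina and Vereshagin gave a strategy whose performance is within $O(\sqrt{\log n/n})$ of that of the best rule for the group, and asked how fast this gap can tend to zero. Later work showed that it can decrease exponentially.

We determine the best exponent. For a group with at most one infallible expert, it is the Kullback–Leibler distance $I$ to the nearest group that calls for a different decision.

Our main result is a single polynomial time strategy whose gap is at most $(Cn)^m e^{-cnI}$ for all $n$ and all groups of $m\ge3$ experts outside an explicit set of measure zero. Here $c$ and $C$ are absolute constants. For three experts the strategy attains the exponent $I$ exactly, and for large groups it attains $I$ almost exactly. Some constant loss is unavoidable for every $m\ge4$. Strategies based on pairwise agreement frequencies lose an unbounded factor.

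## 1 Introduction

Suppose that several physicians independently diagnose the same long series of patients, and that no diagnosis is ever confirmed. We would like to weight their opinions properly, but the only evidence about their skill is the way in which they disagree.

Mitina and Vereshagin [16] studied the following model, now usually called the one-coin Dawid–Skene model [7]. There are $m\ge 3$ experts. Expert $i$ estimates each binary outcome correctly with an unknown probability $p_i\in(1/2,1]$, called his or her *competence*, and all estimates are independent. A strategy sees the estimates of $n$ outcomes and must guess the last outcome. Its *performance* is its probability of success on the worst outcome sequence. Its *gap* is the amount by which this falls short of the performance of the best rule that knows $\mathbf p=(p_1,\dots,p_m)$.

The main theorem of [16] gives a polynomial time strategy with gap $O(\sqrt{\log n/n})$. The hidden constant depends on $\mathbf p$ and is exponential in $m$. The first open question of [16] is how fast the gap of an arbitrary strategy can tend to zero.

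The closest later result known to us is due to Bonald and Combes [3, Theorem 2]. They prove an exponentially small gap when all $p_i<1$ and the mean competence exceeds $1/2+1/m$. They give no matching lower bound.[^1] Their paper [4] gives minimax bounds for estimating $\mathbf p$ itself. The papers [10, 19] study how the error probability decreases with the number of *experts*, which is a different question.

[^1]: The margin in the displayed constant of [3, Theorem 2] should apparently be divided by $m$. Otherwise that exponent would not decrease with $m$ for equally competent experts, whereas it must; see Example 1.

We answer the question of [16]. In Section 2 we define a number $I(\mathbf p)$, which turns out to be the best exponent of the gap at $\mathbf p$ (Theorem 2). Our main result, Theorem 1 in Section 3, is one polynomial time strategy that knows nothing about $\mathbf p$ and attains

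- an absolute constant fraction of $I(\mathbf p)$, with a bound valid for every $n$;
- all of $I(\mathbf p)$ when $m=3$;
- all but a fraction exponentially small in $m$, when the competences stay away from $1/2$ and $1$.

For example, for a large odd number $m$ of experts of equal competence $p<1$, both our exponent and the best possible one are asymptotic to
$$\frac{p(1-p)}{2m}\ln^2\frac p{1-p}.$$

In Section 4 we prove the lower bounds. In particular, for $m\ge4$ no strategy attains $I(\mathbf p)$ for all groups at once. In Section 5 we show that strategies of the kind used in [3, 4, 16] attain no constant fraction of $I(\mathbf p)$, even for four experts.

Several ideas are borrowed. The lower bound in Theorem 2 is Bahadur's argument [2], and its converse uses Hoeffding's test [12]. Kester and Kallenberg [14] showed that maximum likelihood attains Bahadur's bound in convex exponential families, and that curved families in general have no optimal estimator. Fu [9] showed that small curvature means small loss. These results guide Theorems 1(b), 1(c) and 3, but give no bound uniform over our model. Maximizing likelihood over a short list of candidates is used in [8], and spectral estimates of competence in [11, 19]. Lemma 3 is similar in spirit to the comparisons of divergences for Gaussian mixtures in [13, 15].

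**Notation.** Outcomes and estimates take the values $\pm1$, and $\bar x=1-x$. A *group* is a vector $\mathbf p\in(1/2,1]^m$ with $m\ge3$. A *point* is a vector $\mathbf q\in[1/2,1]^m$. We put
$$\theta_i=2p_i-1,\qquad v_i=1-\theta_i^2,\qquad w_i=\tfrac12\ln(p_i/\bar p_i),$$
and write $\theta_i',v_i',w_i'$ for the same functions of $\mathbf q$. We call $w_i$ the *weight* of expert $i$. In the analysis we number the experts so that $p_1\ge\dots\ge p_m$; strategies do not know this order. Thus $p_2<1$ means that at most one expert is infallible.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

For distributions $R,P$ on a finite set let
$$D(R\|P)=\sum R\ln\frac RP,\qquad \chi^2(R\|P)=\sum\frac{(R-P)^2}P,\qquad H^2(R,P)=\sum(\sqrt R-\sqrt P)^2 .$$
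Recall that $H$ is a metric, $H^2$ is convex, $H^2\le D\le\chi^2$, and $\sum|R-P|\le2H$. None of the three quantities increases when the same random map is applied to $R$ and $P$. Factoring $R-P$ gives
$$\chi^2(R\|P)\le(1+\sqrt b)^2H^2(R,P)\quad\text{if } R\le bP. \tag{1}$$

## 2 Contradicting Groups of Experts

A *column* $x\in\{\pm1\}^m$ consists of the estimates of one outcome. If the outcome is $1$, the column has distribution $\mu_{\mathbf p}(x)=\prod_i(1+\theta_ix_i)/2$. Let
$$P_{\mathbf p}(x)=\tfrac12\big(\mu_{\mathbf p}(x)+\mu_{\mathbf p}(-x)\big),\qquad g_{\mathbf p}(x)=\mu_{\mathbf p}(x)-\mu_{\mathbf p}(-x).$$
The maximum likelihood estimator $\tilde E_{\mathbf p}(x)$ returns the sign of $g_{\mathbf p}(x)$, and follows a fixed expert in case of a tie. For finite weights this sign is that of $\langle w,x\rangle$. This estimator is optimal when $\mathbf p$ is known, and its performance is $\frac12\sum_x\max\{\mu_{\mathbf p}(x),\mu_{\mathbf p}(-x)\}$ [16].

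Put $N=n-1$. We write $S(X,a)$ for the answer of a strategy $S$ when the first $N$ columns form the sample $X=(x^1,\dots,x^N)$ and the last column is $a$. Call $S$ *invariant* if it is odd in $a$ and does not change when a column of $X$ is negated.

**Definition 1** The *gap* $\Delta_n(\mathbf p,S)$ is the performance of $\tilde E_{\mathbf p}$ minus that of $S$. The *exponent* of $S$ is
$$\rho(\mathbf p,S)=\liminf_{n\to\infty}\,-\tfrac1n\ln\Delta_n(\mathbf p,S).$$
A strategy is *asymptotically optimal* if its gap tends to zero for every group.

**Lemma 1** *For every strategy $S$,*
$$\Delta_n(\mathbf p,S)\ge\tfrac12\sum_a|g_{\mathbf p}(a)|\;P_{\mathbf p}^N\big[S(X,a)\,g_{\mathbf p}(a)<0\big].$$
*Equality holds if $S$ is invariant.*

**Proof.** Let the outcomes be uniformly random. Then $X$ has distribution $P^N_{\mathbf p}$, and $S$ succeeds with probability $\frac12\sum_a\mathbb E\,\mu_{\mathbf p}(S(X,a)\,a)$. Subtracting this from the performance of $\tilde E_{\mathbf p}$ gives the right side. The worst outcome sequence is no better than a random one. For an invariant strategy all sequences are equally good. □

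**Definition 2** A group $\mathbf q$ *contradicts* $\mathbf p$ if $g_{\mathbf p}(a)>0>g_{\mathbf q}(a)$ for some $a$. Let $K(\mathbf p)$ be the compact set of points $\mathbf q$ such that $g_{\mathbf p}(a)>0\ge g_{\mathbf q}(a)$ for some $a$. Put
$$I(\mathbf p)=\min_{\mathbf q\in K(\mathbf p)}D(P_{\mathbf q}\|P_{\mathbf p}),\qquad I^*(\mathbf p)=\min_{\mathbf q\in K(\mathbf p)}D(\mu_{\mathbf q}\|\mu_{\mathbf p}).$$

The number $I^*$ is the analogue of $I$ for an observer who is told the past outcomes. The next lemma is proved in the Appendix.

**Lemma 2** *For every group, $\min_{\mathbf q\in K(\mathbf p)}H(P_{\mathbf q},P_{\mathbf p})>0$. If $p_2<1$, then $P_{\mathbf p}$ is everywhere positive, $0<I(\mathbf p)\le I^*(\mathbf p)\le v_2$, and $I(\mathbf p)$ is the infimum of $D(P_{\mathbf q}\|P_{\mathbf p})$ over the groups $\mathbf q$ that contradict $\mathbf p$.*

## 3 A Strategy with Nearly Optimal Exponent

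Call a group *regular* if $w_1\ne w_2+\dots+w_m$, that is, if the best expert does not exactly balance all the others together. Two infinite values count as equal, so a regular group has $p_2<1$. Put $\beta(\mathbf p)=\prod_i2\sqrt{p_i\bar p_i}$.

**Theorem 1** *There is a strategy $S$, computable in time polynomial in $m$ and $n$, such that $\rho(\mathbf p,S)>0$ for every group and the following hold.*

*(a) There are absolute constants $c,C>0$ such that for every regular group and every $n$,*
$$\Delta_n(\mathbf p,S)\le(Cn)^m\,e^{-c\,nI(\mathbf p)}.$$

*(b) If $m=3$ and $p_2<1$, then $\rho(\mathbf p,S)\ge I(\mathbf p)$.*

*(c) For every $\alpha>0$ there is $C_\alpha$ such that, if all $p_i\le1-\alpha$, then $\rho(\mathbf p,S)\ge(1-C_\alpha\beta(\mathbf p))\,I^*(\mathbf p)$. Hence the same holds with $I$ in place of $I^*$.*

The proof uses the method of types [5, Section 11.1], applied to the pairs $\{x,-x\}$. Let $\hat R$ be the empirical distribution of the $2N$ vectors $\pm x^1,\dots,\pm x^N$. It takes at most $n^{2^m}$ values, and each value $R$ satisfies
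$$n^{-2^m}e^{-ND(R\|P_{\mathbf p})}\le P^N_{\mathbf p}[\hat R=R]\le e^{-ND(R\|P_{\mathbf p})}. \tag{2}$$

**Proof of Theorem 1.** For $n=1$ follow any expert. For $n\ge2$ the strategy first makes a list of candidate points and then chooses one of them.

*First stage.* Let $G$ be the set of the $n^m$ points with all $\theta'_i\in\Gamma=\{0,\frac1n,\dots,\frac{n-1}n\}$. To *round* a real vector, replace each coordinate by the largest element of $\Gamma$ not exceeding it, or by $0$ if it is negative. Regard the result as the vector $\theta'$ of a point of $G$.

Compute $\hat c_{ij}=\frac1N\sum_lx^l_ix^l_j$. The list consists of the roundings of the following vectors.

1. All vectors in $\{0,\frac1k,\dots,\frac{k-1}k\}^m$, where $k=\lfloor n^{1/m}\rfloor$.
2. For each expert $j$, each $s\in\{\frac1N,\frac2N,\dots,1\}$ and each $t\in\Gamma$, the vector with $j$th coordinate $t$ and other coordinates $\hat c_{ij}/s$.
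3. For each split of the experts, in the order of input, into a nonempty initial segment $A$ and a nonempty remainder $B$, the following vectors. Approximate the matrix $\hat C=(\hat c_{ij})_{i\in A,j\in B}$ by a rational matrix $M$ of rank at most one, with $\|\hat C-M\|$ within $1/n$ of the least possible value. Write $M$ as a multiple of $\xi\zeta^{\mathsf T}$ with $\|\xi\|_\infty=\|\zeta\|_\infty=1$. Take all $(s\xi,t\zeta)$, where $s,t\in[-m,m]$ are multiples of $1/n$.

*Second stage.* Find the first point $\hat{\mathbf q}$ of the list that maximizes $L(\mathbf q)=\prod_{l\le N}P_{\mathbf q}(x^l)$. Apply $\tilde E_{\hat{\mathbf q}}$ to the last column.

The list has polynomial size. The matrices $M$ come from approximate singular value decompositions, and the rest is rational arithmetic. So the running time is polynomial. The strategy is invariant and $\frac12\sum_a|g_{\mathbf p}(a)|\le1$, so Lemma 1 gives
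$$\Delta_n(\mathbf p,S)\le P^N_{\mathbf p}[\hat{\mathbf q}\in K(\mathbf p)]. \tag{3}$$

*Part (a).* We need two lemmas, both proved in the Appendix. The first is the main step. It is not an instance of (1), because the ratio $P_{\mathbf q}/P_{\mathbf p}$ has no uniform bound.

**Lemma 3** *If $\mathbf p$ is regular and $\mathbf q\in K(\mathbf p)$, then $I(\mathbf p)\le C\,H^2(P_{\mathbf q},P_{\mathbf p})$.*

**Lemma 4** *There are absolute constants $c_1,C_1$ with the following property. If $p_2<1$ and $m/N\le\delta\le c_1I(\mathbf p)$, then with probability at least $1-C_1^me^{-N\delta}$ the list contains a point $\mathbf q$ with $\chi^2(P_{\mathbf p}\|P_{\mathbf q})\le C_1\delta$.*

Let $\delta=cI(\mathbf p)$. By Lemma 3 we can choose $c\le\min\{c_1,1\}$ so that $H^2(P_{\mathbf q},P_{\mathbf p})\ge(C_1+3)\delta$ on $K(\mathbf p)$. Note that $\delta\le1$. If $N\delta<m$, the bound in (a) exceeds $1$ for $C\ge e^2$. So assume $N\delta\ge m$, and put $T=e^{-(C_1+1)N\delta}L(\mathbf p)$.

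Call $\mathbf q\in G$ *good* if $\chi^2(P_{\mathbf p}\|P_{\mathbf q})\le C_1\delta$. For a good point,
$$\mathbb E\,[L(\mathbf p)/L(\mathbf q)]=(1+\chi^2(P_{\mathbf p}\|P_{\mathbf q}))^N\le e^{C_1N\delta}.$$
By Markov's inequality, $L(\mathbf q)\le T$ has probability at most $e^{-N\delta}$. For $\mathbf q\in G\cap K(\mathbf p)$,
$$\mathbb E\sqrt{L(\mathbf q)/L(\mathbf p)}=\big(1-\tfrac12H^2(P_{\mathbf q},P_{\mathbf p})\big)^N\le e^{-(C_1+3)N\delta/2}.$$
So $L(\mathbf q)\ge T$ has probability at most $e^{-N\delta}$.

If none of these events occurs and the list contains a good point, then $\hat{\mathbf q}\notin K(\mathbf p)$. By (3), the gap is at most $(2n^m+C_1^m)e^{-N\delta}$. This proves (a).

For the other claims we describe the samples on which the strategy fails. Say that a point $\mathbf q$ *fits* a distribution $R$ if it minimizes $D(R\|P_{\mathbf q})$ over all points.

**Lemma 5** *If $\rho(\mathbf p,S)<\infty$, then there are a distribution $R$ and a point $\mathbf q\in K(\mathbf p)$ such that $\mathbf q$ fits $R$ and $D(R\|P_{\mathbf p})\le\rho(\mathbf p,S)$.*

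**Proof.** By (2) and (3), along some sequence of $n$ there are samples with $\hat{\mathbf q}\in K(\mathbf p)$ and $D(\hat R\|P_{\mathbf p})\le\rho(\mathbf p,S)+o(1)$. Pass to a subsequence on which $\hat R\to R$ and $\hat{\mathbf q}\to\mathbf q\in K(\mathbf p)$. Since $D$ is lower semicontinuous, $D(R\|P_{\mathbf p})\le\rho(\mathbf p,S)$.

Let $\mathbf r\in[1/2,1)^m$. Item 1 of the list supplies points $\mathbf r_n\to\mathbf r$. Maximizing $L$ is the same as minimizing $D(\hat R\|P_{\mathbf q})$, so
$$D(R\|P_{\mathbf q})\le\liminf D(\hat R\|P_{\hat{\mathbf q}})\le\lim D(\hat R\|P_{\mathbf r_n})=D(R\|P_{\mathbf r}).$$
The right side is a continuous function of $\mathbf r$ with values in $[0,\infty]$. So the inequality extends to all points $\mathbf r$. □

If $\rho(\mathbf p,S)=\infty$ there is nothing left to prove. Otherwise fix such $R$ and $\mathbf q$. We must bound $D(R\|P_{\mathbf p})$ from below. Since $D(R\|P_{\mathbf q})\le D(R\|P_{\mathbf p})$, the triangle inequality gives
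$$H^2(P_{\mathbf q},P_{\mathbf p})\le4D(R\|P_{\mathbf p}). \tag{4}$$
By Lemma 2, $\rho(\mathbf p,S)>0$ for every group.

*Part (b).* We show that for $m=3$ the model is closed under geometric means. Descriptions of this kind are known for latent class models; see [1]. We then use the Pythagorean inequality for such families [6], whose short proof we include.

A positive distribution $P$ on $\{\pm1\}^3$ with $P(x)=P(-x)$ has the form $\frac18(1+\sum_{i<j}c_{ij}x_ix_j)$, where $|c_{ij}|<1$. Let $\pi_0=P(1,1,1)$, and let $\pi_i$ be the probability of the column whose only $-1$ is in place $i$. For $\{i,j,k\}=\{1,2,3\}$,
$$16(\pi_0\pi_i-\pi_j\pi_k)=c_{jk}-c_{ij}c_{ik}.$$

We claim that $P=P_{\mathbf r}$ for some $\mathbf r\in(1/2,1)^3$ exactly when these three numbers are positive. Necessity follows from $c_{ij}=(2r_i-1)(2r_j-1)$. Conversely, adding two of the inequalities gives $(c_{ik}+c_{jk})(1-c_{ij})>0$. So at least two of the $c_{ij}$ are positive, and the third exceeds their product. The numbers $2r_i-1=\sqrt{c_{ij}c_{ik}/c_{jk}}\in(0,1)$ then define $\mathbf r$.

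The inequalities $\pi_0\pi_i>\pi_j\pi_k$ are preserved by normalized geometric means. By passing to the limit, for $0<t<1$ the distribution $R_t=P_{\mathbf q}^{1-t}P_{\mathbf p}^t/Z_t$ equals $P_{\mathbf r}$ for some point $\mathbf r$. Here $Z_t$ is the normalizing factor. Since $\mathbf q$ fits $R$,
$$0\le D(R\|R_t)-D(R\|P_{\mathbf q})=t\sum R\ln\frac{P_{\mathbf q}}{P_{\mathbf p}}+\ln Z_t .$$
As $t\to0$, we have $t^{-1}\ln Z_t\to-D(P_{\mathbf q}\|P_{\mathbf p})$. Therefore
$$D(R\|P_{\mathbf p})\ge\sum R\ln\frac{P_{\mathbf q}}{P_{\mathbf p}}\ge D(P_{\mathbf q}\|P_{\mathbf p})\ge I(\mathbf p).$$

*Part (c).* We use one more lemma from the Appendix.

**Lemma 6** *There are absolute constants $c_2,C$ with the following property. Let $p_2<1$ and $\sum_{i\ge3}\theta_i^2/v_i\ge768$. Let $\mathbf q$ be a point such that $h=H(P_{\mathbf q},P_{\mathbf p})$ satisfies $h^2\le c_2v_2$. Then*
$$\frac{(\theta'_1-\theta_1)^2}{v_2}+\sum_{i\ge2}\frac{(\theta'_i-\theta_i)^2}{v_i}\le Ch^2 .$$

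In the rest of this proof, constants may depend on $\alpha$. By increasing $C_\alpha$ we may assume that $\beta=\beta(\mathbf p)$ is smaller than any given constant. We have $\beta^{-2}=\prod_i(1+\theta_i^2/v_i)$, and each factor is bounded. So $m$ and $\sum_{i\ge3}\theta_i^2/v_i$ are as large as we wish. We may also assume $D(R\|P_{\mathbf p})\le I^*(\mathbf p)$.

Let $f=\ln\cosh$. For finite weights,
$$D(\mu_{\mathbf q}\|\mu_{\mathbf p})=\sum_i\big[f(w_i)-f(w_i')-f'(w_i')(w_i-w_i')\big]=\sum_i\frac{(w_i-w'_i)^2}{2\cosh^2u_i}, \tag{5}$$
where $u_i$ lies between $w_i$ and $w_i'$.

Consider the column $a$ in which exactly the $k$ weakest experts say $-1$. Take the largest $k$ for which $\langle w,a\rangle>0$. Then $k\ge m/4$ and $\langle w,a\rangle\le2w_1$. Raising each of these $k$ weights by $2w_1/k$ gives a point of $K(\mathbf p)$. So (5) yields
$$I^*(\mathbf p)\le2w_1^2/k\le C/m. \tag{6}$$

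By (4), (6) and Lemma 6, $\|\theta'-\theta\|^2\le C/m$. Hence the weights $w_i'$ are bounded, $\|w'-w\|^2\le C/m$, and $\sum_i|w_i'-w_i|\le C$. In particular $\beta(\mathbf q)\le C\beta$.

We have $P_{\mathbf q}(x)=2^{-m}\beta(\mathbf q)\cosh\langle w',x\rangle$ and $\ln\beta(\mathbf q)=-\sum_if(w_i')$. Let $\phi(x)$ be the derivative of $\ln P_{\mathbf q}(x)$ with respect to $w'$ in the direction $w-w'$. Put
$$\psi(x)=f(\langle w,x\rangle)-f(\langle w',x\rangle)-f'(\langle w',x\rangle)\langle w-w',x\rangle .$$
By (5),
$$\ln(P_{\mathbf q}/P_{\mathbf p})=D(\mu_{\mathbf q}\|\mu_{\mathbf p})-\phi-\psi.$$
Since $\mathbf q$ fits $R$, we have $\sum R\phi\le0$. Jensen's inequality gives $\sum R\psi\le D(R\|P_{\mathbf q})+\ln\sum P_{\mathbf q}e^\psi$. Therefore
$$D(R\|P_{\mathbf p})=D(R\|P_{\mathbf q})+\sum R\ln\frac{P_{\mathbf q}}{P_{\mathbf p}}\ge D(\mu_{\mathbf q}\|\mu_{\mathbf p})-\ln\sum P_{\mathbf q}e^\psi .$$

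Now $f''\le1/\cosh$ and $|\langle w-w',x\rangle|\le C$. So Taylor's formula gives
$$0\le\psi(x)\le C\,\frac{\langle w-w',x\rangle^2}{\cosh\langle w',x\rangle}\le C.$$
When we sum against $P_{\mathbf q}$, the hyperbolic cosine cancels:
$$\ln\sum P_{\mathbf q}e^\psi\le C\sum P_{\mathbf q}\psi\le C\beta\,2^{-m}\sum_x\langle w-w',x\rangle^2=C\beta\|w-w'\|^2\le C\beta D(\mu_{\mathbf q}\|\mu_{\mathbf p}).$$
The last step uses (5). Hence $D(R\|P_{\mathbf p})\ge(1-C\beta)I^*(\mathbf p)$. □

**Remark 1.** By (a), the gap is at most $\varepsilon$ as soon as $nI(\mathbf p)\ge C(m\ln(2n)+\ln(1/\varepsilon))$. So no separate factor $2^m$ enters the number of outcomes needed, in contrast to [16, Remark 1]. The number $I(\mathbf p)$ itself may be very small. Parts (b) and (c) are asymptotic in $n$, since they rely on item 1 of the list.

## 4 Limits on Arbitrary Strategies

The rule $\tilde E_{\mathbf p}$ has gap zero at $\mathbf p$. So a lower bound at a given group must assume that the strategy also works for other groups. Under this assumption the best exponent is exactly $I(\mathbf p)$.

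**Theorem 2** *Let $p_2<1$. Every asymptotically optimal strategy has gap at least $e^{-nI(\mathbf p)-o(n)}$ at $\mathbf p$. For every $r<I(\mathbf p)$, some polynomial time asymptotically optimal strategy has exponent at least $r$ at $\mathbf p$.*

For three experts, Theorem 1(b) shows that one strategy attains all these exponents. The next theorem shows that this fails for more experts. In particular, the constant $c$ in Theorem 1(a) cannot be replaced by $1$.

**Theorem 3** *There is an absolute constant $\kappa<1$ such that for every $m\ge4$ and every strategy $S$, some regular group of $m$ experts has $\rho(\mathbf p,S)\le\kappa I(\mathbf p)$.*

**Lemma 7** *Let $p_2<1$, let $R$ be a distribution and let $a$ be a column. For those $n$ for which $R^N[S(X,a)g_{\mathbf p}(a)<0]\ge1/2$, we have $\Delta_n(\mathbf p,S)\ge e^{-nD(R\|P_{\mathbf p})-o(n)}$.*

**Proof.** By Chebyshev's inequality, $\ln(R^N/P^N_{\mathbf p})\le ND(R\|P_{\mathbf p})+O(\sqrt N)$ with $R^N$-probability at least $3/4$. So the event in the statement has $P^N_{\mathbf p}$-probability at least $\frac14e^{-ND(R\|P_{\mathbf p})-O(\sqrt N)}$. Apply Lemma 1. □

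**Proof of Theorem 2.** Let $\mathbf q$ be a group with $g_{\mathbf p}(a)>0>g_{\mathbf q}(a)$. The gap at $\mathbf q$ tends to zero, so $P^N_{\mathbf q}[S(X,a)=-1]\to1$ by Lemma 1. Apply Lemma 7 with $R=P_{\mathbf q}$, and take the infimum over $\mathbf q$ using Lemma 2.

For the converse, fix $r<r'<I(\mathbf p)$. By compactness there is a set $U$ of distributions, cut out by finitely many rational boxes, such that
$$\{R:D(R\|P_{\mathbf p})\le r\}\subseteq U\subseteq\{R:D(R\|P_{\mathbf p})\le r'\}.$$
Modify the strategy of Theorem 1 for this $m$: return $\tilde E_{\mathbf p}(a)$ whenever $\hat R\in U$ and $g_{\mathbf p}(a)\ne0$. This requires only a fixed table, and the new strategy is invariant.

By Lemma 1 and (2), its gap at $\mathbf p$ is at most $e^{-nr+o(n)}$. At a group that does not contradict $\mathbf p$, the change does not increase the gap. At a group $\mathbf q$ that contradicts $\mathbf p$ we have $D(P_{\mathbf q}\|P_{\mathbf p})>r'$, so the probability that $\hat R\in U$ tends to zero. □

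**Proof of Theorem 3.** Fix $m$, let $\varepsilon\to0$, and take
$$\mathbf p=(1-0.3\varepsilon,\ 1-0.7\varepsilon,\ \tfrac34,\ \tfrac34,\ \tfrac12+\varepsilon,\dots,\tfrac12+\varepsilon).$$
Let $\tilde{\mathbf p}$ be obtained by exchanging the first two experts. For small $\varepsilon$ both groups are regular, and they have the same $I$. They require opposite answers on $a=(1,-1,1,-1,1,\dots,1)$.

The event $x_1\ne x_2$ has probability $d\sim\varepsilon$ under both groups. Conditioned on its complement, their distributions coincide. Conditioned on the event, $(x_1x_3,x_1x_4)$ has limit distribution $T_{2/5}$ under $\mathbf p$ and $T_{-2/5}$ under $\tilde{\mathbf p}$, where
$$T_s(1,1)=\tfrac{5+4s}{16},\qquad T_s(-1,-1)=\tfrac{5-4s}{16},\qquad T_s(1,-1)=T_s(-1,1)=\tfrac3{16}.$$
Here $s$ is the limit of $\tanh(w_1-w_2)$. The remaining products $x_1x_i$ become independent and uniform.

Let $R$ be proportional to $\sqrt{P_{\mathbf p}P_{\tilde{\mathbf p}}}$, and put $y=\sqrt{1-(8/25)^2}$. By symmetry,
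$$D(R\|P_{\mathbf p})=D(R\|P_{\tilde{\mathbf p}})=-\ln\sum\sqrt{P_{\mathbf p}P_{\tilde{\mathbf p}}}\sim\tfrac58(1-y)\,\varepsilon. \tag{7}$$
One of the two answers on $a$ has $R^N$-probability at least $1/2$ for infinitely many $n$. By Lemma 7, the exponent at one of the two groups is at most (7).

It remains to bound $I(\mathbf p)$ from below. Choose groups $\mathbf q$ that contradict $\mathbf p$, have all $q_i<1$, and satisfy $D(P_{\mathbf q}\|P_{\mathbf p})\le I(\mathbf p)+\varepsilon^2$. This divergence tends to zero by Lemma 2. Hence $\theta_i'\theta_j'-\theta_i\theta_j\to0$ for $i\ne j$, and so $\theta'-\theta\to0$.

From any sequence $\varepsilon\to0$ pass to a subsequence on which the column $b$ witnessing the contradiction is fixed and $\tanh(w_1'-w_2')\to s'$. We have $b_1\ne b_2$, since otherwise both groups would eventually follow the first two experts on $b$. Thus one of the limits $0,\pm\ln3$ of $\pm w_3\pm w_4$ lies between the limits of $w_1-w_2$ and $w_1'-w_2'$. As $\tanh\ln3=4/5$, this means that $s'\le0$ or $s'\ge4/5$.

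The function $F(s)=D(T_s\|T_{2/5})$ is convex and has its minimum at $2/5$. Its second derivative $10/(25-16s^2)$ increases on $[0,1]$. Hence $F(4/5)\ge F(0)$, and so $F(s')\ge F(0)=-\frac58\ln y$.

Let $d'=P_{\mathbf q}[x_1\ne x_2]$. Let $D'$ be the divergence between the two conditional distributions of $(x_1x_3,x_1x_4)$, so that $D'\to F(s')$. The chain rule and the log-sum inequality give
$$D(P_{\mathbf q}\|P_{\mathbf p})\ge(1-d')\ln\frac{1-d'}{1-d}+d'\ln\frac{d'}{de^{-D'}}\ge-\ln(1-d+de^{-D'})\ge d(1-e^{-D'}).$$
Therefore $I(\mathbf p)\ge(1-y^{5/8}-o(1))\varepsilon$. By strict concavity, $\frac58(1-y)/(1-y^{5/8})<1$. Any $\kappa$ strictly between this ratio and $1$ will do. □

## 5 Comparing Different Kinds of Information

Call a strategy *pairwise* if it uses the sample $X$ only through the numbers $\hat c_{ij}$, that is, through the agreement frequencies of pairs of experts. The strategies of [3, 4, 16], with ties broken deterministically, are pairwise. No such strategy satisfies Theorem 1(a).

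**Theorem 4** *Let $\mathbf p=(1-\varepsilon^4,1-\varepsilon,1-\varepsilon,1-\varepsilon)$ with $\varepsilon$ small. Then $I(\mathbf p)\ge c\varepsilon^3$, but every asymptotically optimal pairwise strategy has exponent at most $C\varepsilon^4$ at $\mathbf p$.*

**Proof.** Let $a=(1,-1,-1,-1)$. Then $g_{\mathbf p}(a)>0$ and $P_{\mathbf p}(\pm a)\sim\varepsilon^3/2$. All other columns have probability at least $c\varepsilon^2$.

Suppose that $I(\mathbf p)=o(\varepsilon^3)$ along a sequence, and let $\mathbf r\in K(\mathbf p)$ attain $I(\mathbf p)$. Since $H^2\le D$, the ratio $P_{\mathbf r}/P_{\mathbf p}$ tends to $1$ at every column. So $P_{\mathbf r}[x_1\ne x_i]\sim\varepsilon$ for $i\ge2$, and all $\bar r_i$ are $O(\varepsilon)$. The inequality $\mu_{\mathbf r}(-a)\le2P_{\mathbf r}(a)$ then gives $\bar r_1=O(\varepsilon^3)$. Hence $\bar r_i\sim\varepsilon$ for $i\ge2$.

It follows that $\mu_{\mathbf r}(a)\sim\varepsilon^3\sim2P_{\mathbf r}(a)$, so $g_{\mathbf r}(a)>0$. Thus the first expert strictly outweighs the other three under both $\mathbf r$ and $\mathbf p$. This is impossible for $\mathbf r\in K(\mathbf p)$.

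For the second claim, let $\mathbf q=(1-2\varepsilon^3,1-\varepsilon,1-\varepsilon,1-\varepsilon)$. Then $g_{\mathbf q}(a)<0$ and $|P_{\mathbf q}-P_{\mathbf p}|\le2\varepsilon^3$. Put $t=P_{\mathbf q}(a)-P_{\mathbf p}(a)>0$ and
$$R(x)=P_{\mathbf q}(x)+t\,x_1x_2x_3x_4 .$$
This is a positive distribution. It equals $P_{\mathbf p}$ at $\pm a$ and differs from $P_{\mathbf p}$ by $O(\varepsilon^3)$ elsewhere. Hence $D(R\|P_{\mathbf p})\le\chi^2(R\|P_{\mathbf p})\le C\varepsilon^4$.

The gap at $\mathbf q$ tends to zero. So there are samples with $S(X,a)=-1$ and $\hat R\to P_{\mathbf q}$. In such a sample, delete $\lfloor2tN\rfloor$ columns from each of the four pairs $\{x,-x\}$ with $x_1x_2x_3x_4=-1$. Add the same number of columns from each of the other four pairs. No $\hat c_{ij}$ changes, and the new empirical distribution tends to $R$. The strategy answers $-1$ on $a$ for every sample with this empirical distribution. Now apply (2) and Lemma 1. □

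In large groups, on the other hand, being told the past outcomes hardly changes the exponent. This leads to an explicit formula. Let $\lambda$ be the least positive value of $\langle w,a\rangle$ over all columns $a$, and let $V=\sum_i1/v_i$.

**Theorem 5** *If all $p_i\le1-\alpha$, then $(1-C_\alpha\beta(\mathbf p))I^*(\mathbf p)\le I(\mathbf p)\le I^*(\mathbf p)$. If also all $p_i\ge1/2+\alpha$, then, uniformly as $m\to\infty$, both $I(\mathbf p)$ and the exponent of the strategy of Theorem 1 equal*
$$\big(1+O_\alpha(m^{-1/2})\big)\frac{\lambda^2}{2V}.$$

**Proof.** Theorems 1(c) and 2 give $(1-C_\alpha\beta)I^*\le\rho\le I\le I^*$. Under the second hypothesis $\beta$ is exponentially small in $m$, so it suffices to estimate $I^*$.

By (6) and Pinsker's inequality, the point attaining $I^*$ has $|w_i'-w_i|=O_\alpha(m^{-1/2})$ for all $i$. For all such points, (5) equals $(1+O_\alpha(m^{-1/2}))\cdot\frac12\sum_iv_i(w_i'-w_i)^2$. On $K(\mathbf p)$ we have
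$$\lambda^2\le\Big(\sum_i|w_i'-w_i|\Big)^2\le V\sum_iv_i(w_i'-w_i)^2 .$$
Equality holds for $w_i'=w_i-a_i\lambda/(v_iV)$, where $\langle w,a\rangle=\lambda$. Since $\lambda\le2w_1$, these weights differ from the $w_i$ by $O_\alpha(1/m)$. For large $m$ they are positive and define a point of $K(\mathbf p)$. □

**Example 1** Let all experts have the same competence $p<1$. Then $\lambda=w_1$ for odd $m$ and $\lambda=2w_1$ for even $m$. So the best exponent is asymptotic to $p\bar p\ln^2(p/\bar p)/(2m)$ for odd $m$, and to four times this for even $m$.

## 6 Conclusion

Theorems 1(a) and 3 show that the largest fraction of $I(\mathbf p)$ that one strategy can guarantee for all regular groups lies strictly between $0$ and $1$. We do not know its value. The constant produced by our proof is very small, while the ratio in the proof of Theorem 3 is about $0.99$.

A second question is whether the factor $(Cn)^m$ in Theorem 1(a) can be replaced by a constant.

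A third question is whether some strategy satisfies Theorem 1(a) also for the groups with $w_1=w_2+\dots+w_m<\infty$.

## 7 Appendix. Proofs of Lemmas 2, 3, 4 and 6

**Proof of Lemma 2.** If $P_{\mathbf q}=P_{\mathbf p}$, then $\theta_i'\theta_j'=\theta_i\theta_j>0$ for all $i\ne j$. As $m\ge3$, this gives $\mathbf q=\mathbf p\notin K(\mathbf p)$. The first claim follows by compactness.

Let $p_2<1$. For each $x$, one of $\pm x$ has first coordinate $1$, so $P_{\mathbf p}(x)>0$. Let $a^*$ be the column in which only the second expert says $-1$. Then $g_{\mathbf p}(a^*)>0$, and replacing $p_2$ by $1$ gives a point of $K(\mathbf p)$. Hence $I\le I^*\le\ln(1/p_2)\le2\bar p_2\le v_2$.

Since $D(P_{\mathbf q}\|P_{\mathbf p})$ is continuous in $\mathbf q$, it remains to approximate each $\mathbf q\in K(\mathbf p)$ by contradicting groups. Let $g_{\mathbf p}(a)>0\ge g_{\mathbf q}(a)$. If $a=(1,\dots,1)$, then all $q_i=1/2$, and we may replace $a$ by $a^*$. So assume that some $a_j=-1$.

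If all $q_i<1$, raise $w_j'$ by $m\varepsilon$ and the other weights by $\varepsilon$. Otherwise $g_{\mathbf q}(a)\le0$ forces $q_i=1$ and $a_i=-1$ for some $i$. Keep this coordinate and move the others slightly into $(1/2,1)$. In both cases $g_{\mathbf q}(a)$ becomes negative. □

The next lemma treats groups in which all experts but one are jointly weak.

**Lemma 8** *Let $\gamma,\gamma'\in[-1,1]^k$, and suppose that $\|\gamma\|$, $\|\gamma'\|$ and $\sum_{i\ge2}\gamma_i^2/(1-\gamma_i^2)$ are at most $768$. Define $P,P'$ as $P_{\mathbf p}$ was defined, with $\gamma,\gamma'$ in place of $\theta$. Put $J^2=\sum_{i<j}(\gamma_i'\gamma_j'-\gamma_i\gamma_j)^2$. Then $\chi^2(P'\|P)\le CJ^2$ and $J\le CH(P',P)$.*

**Proof.** We use $L^r$ norms for the uniform measure, and write $\gamma_T=\prod_{i\in T}\gamma_i$. Let
$$f=2^kP=\sum_{|T|\text{ even}}\gamma_Tx_T,\qquad u=2^k(P'-P).$$
Split an even set $T$ into pairs and telescope. The Cauchy–Schwarz inequality gives
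$$(\gamma'_T-\gamma_T)^2\le\frac{|T|}2\sum_{U\subseteq T,\,|U|=2}(\gamma'_U-\gamma_U)^2\prod_{i\in T\setminus U}(\gamma_i^2+\gamma_i'^2).$$
Bonami's inequality [17, Chapter 9] states that $\|\sum_Tb_Tx_T\|_4^2\le\sum_T3^{|T|}b_T^2$. Since $3^{|T|}|T|/2\le6^{|T|}$, we get
$$\|u\|_4^2\le36J^2\prod_i(1+6\gamma_i^2+6\gamma_i'^2)\le CJ^2 .$$

For fixed $x_1$, the function $f$ is a convex combination of the two products $\prod_{i\ge2}(1\pm\gamma_ix_i)$. By convexity,
$$\|1/f\|_2^2\le\prod_{i\ge2}\frac{1+\gamma_i^2}{(1-\gamma_i^2)^2}\le\exp\Big(3\sum_{i\ge2}\frac{\gamma_i^2}{1-\gamma_i^2}\Big)\le C.$$
Hence $\chi^2(P'\|P)=\|u^2/f\|_1\le\|u\|_4^2\,\|1/f\|_2\le CJ^2$.

By Parseval's identity and Hölder's inequality, $J^2\le\|u\|_2^2\le\|u\|_1^{2/3}\|u\|_4^{4/3}$. So $J\le C\|u\|_1\le CH(P',P)$. □

**Estimates common to Lemmas 3 and 6.** Let $p_2<1$, let $h=H(P_{\mathbf q},P_{\mathbf p})$, and assume $h^2\le c_2v_2$ with $c_2$ small. In particular $h<1/2$.

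For $i\ge2$ we have $P_{\mathbf p}[x_1\ne x_i]=(1-\theta_1\theta_i)/2\le v_i/2$. Hence
$$\frac{1-\theta_1'\theta_i'}2=P_{\mathbf q}[x_1\ne x_i]\le\big(\sqrt{v_i/2}+h\big)^2\le v_i. \tag{8}$$
It follows that $v_i'\le4v_i$ for $i\ge2$, and $v_1'\le4v_2$.

Put $z_1=x_1/\sqrt{v_2}$ and $z_i=x_i/\sqrt{v_i}$ for $i\ge2$. Let $y,y'$ be the means of $z$ under $\mu_{\mathbf p},\mu_{\mathbf q}$. Under both measures the $z_i$ are independent and have variances at most $4$. An even function of $z$ has the same distribution under $\mu_{\mathbf p}$ as under $P_{\mathbf p}$, and likewise for $\mathbf q$.

Let $e$ be a unit vector. By Chebyshev's inequality, $|\langle e,z\rangle|$ is within $4$ of $|\langle e,y\rangle|$ with $P_{\mathbf p}$-probability at least $3/4$. It is within $4$ of $|\langle e,y'\rangle|$ with $P_{\mathbf q}$-probability at least $3/4$, and so with $P_{\mathbf p}$-probability above $1/4$. The two events intersect, and therefore
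$$\big|\,|\langle e,y'\rangle|-|\langle e,y\rangle|\,\big|\le8. \tag{9}$$

**Proof of Lemma 6.** We must show that $\|y'-y\|\le Ch$. Here $O(h)$ denotes a number or vector of size at most $Ch$.

For $r=1,2,3$ let $A_r=\{i:i\equiv r\pmod3\}$. Write the restriction of $y$ to $A_r$ as $\ell_re_r$, where $e_r$ is a unit vector with nonnegative coordinates. The $y_i$ are nonincreasing, $\sum_{i\ge3}y_i^2\ge768$, and $y_1^2\le1/v_2=1+y_2^2$. Hence
$$\ell_1\ge\ell_2\ge\ell_3\ge16,\qquad \ell_1^2\le y_1^2+\ell_2^2\le3\ell_2^2 .$$
Put $\ell_r'=\langle e_r,y'\rangle\ge0$. By (9), $\ell_r/2\le\ell_r'\le3\ell_r/2$.

Let a function $f$ have variances $\sigma^2,\sigma'^2$ under $P_{\mathbf p},P_{\mathbf q}$, and let its two means differ by $d$. Center $f$ at its $P_{\mathbf p}$-mean. The Cauchy–Schwarz inequality gives $d^2\le2h^2(\sigma^2+\sigma'^2+d^2)$, and so $d^2\le4h^2(\sigma^2+\sigma'^2)$.

Apply this to the even function $f=\langle b,z\rangle\langle e_r,z\rangle$, where $b$ is a unit vector vanishing on $A_r$. Under $\mu_{\mathbf p}$ its two factors are independent, so $\sigma^2\le4\langle b,y\rangle^2+4\ell_r^2+16$. The same holds with primes. Using (9), we obtain
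$$\big|\langle b,y'\rangle\ell_r'-\langle b,y\rangle\ell_r\big|\le Ch\big(\ell_r+|\langle b,y\rangle|\big). \tag{10}$$

If $b$ is also orthogonal to $y$, then (10) gives $|\langle b,y'\rangle|\le Ch$. So outside $A_r$ we have $y'=s_ry+O(h)$ for some number $s_r$. Comparing $r=2$ and $r=3$ on $A_1$ gives $|s_2-s_3|\ell_1\le Ch$. Since $\ell_3\le\ell_1$, it follows that $y'=sy+O(h)$ on all coordinates, with $s=s_3$.

In particular $\ell_r'=s\ell_r+O(h)$. So $1/4\le s\le2$ if $c_2$ is small, and $\ell_1'\ell_2'=s^2\ell_1\ell_2+O(h\ell_1)$. On the other hand, (10) with $b=e_1$ and $r=2$ gives $\ell_1'\ell_2'=\ell_1\ell_2+O(h\ell_1)$. Hence $|s-1|\ell_2\le Ch$. As $\|y\|\le\sqrt5\,\ell_2$, we conclude that $\|y'-y\|\le Ch$. □

**Proof of Lemma 3.** Let $h=H(P_{\mathbf q},P_{\mathbf p})$. If $h^2>c_2v_2$, the claim follows from $I(\mathbf p)\le v_2$. So assume $h^2\le c_2v_2$.

*Case 1: $\sum_{i\ge3}\theta_i^2/v_i<768$.* Apply (9) with $e$ proportional to $(0,0,y_3',\dots,y_m')$. This gives $\sum_{i\ge3}\theta_i'^2\le\sum_{i\ge3}y_i'^2\le36^2$.

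Let $\pi,\pi'$ be the distributions of $x_1x_2$ under $P_{\mathbf p},P_{\mathbf q}$. We have $\pi(1)\ge1/2$ and $\pi(-1)\ge v_2/4$. So (8) gives $\pi'\le4\pi$.

Let $P_s,P_s'$ be the distributions of $(x_1,x_3,\dots,x_m)$ given $x_1x_2=s$. They have the form required in Lemma 8, with
$$\gamma=\Big(\frac{\theta_1+s\theta_2}{1+s\theta_1\theta_2},\theta_3,\dots,\theta_m\Big)$$
and the corresponding $\gamma'$. We omit any $s$ with $\pi'(s)=0$. By the chain rule, (1) and Lemma 8,
$$\begin{aligned}D(P_{\mathbf q}\|P_{\mathbf p})&=D(\pi'\|\pi)+\sum_s\pi'(s)D(P_s'\|P_s)\\&\le C\Big(H^2(\pi',\pi)+\sum_s\sqrt{\pi(s)\pi'(s)}\,H^2(P'_s,P_s)\Big).\end{aligned}$$
The expression in parentheses equals $h^2$. So $I(\mathbf p)\le Ch^2$.

*Case 2: $\sum_{i\ge3}\theta_i^2/v_i\ge768$.* Lemma 6 controls the relative change in the error probability of every expert but the first. To deal with the first, let $M_t=P_{(1-t,p_2,\dots,p_m)}$ for $0\le t\le1$. This distribution is affine in $t$, and $M_{\bar p_1}=P_{\mathbf p}$. By Lemma 6 and the triangle inequality,
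$$\chi^2(P_{\mathbf q}\|M_{\bar q_1})\le\prod_{i\ge2}\Big(1+\frac{(\theta_i'-\theta_i)^2}{v_i}\Big)-1\le Ch^2,\qquad H(M_{\bar q_1},P_{\mathbf p})\le Ch. \tag{11}$$

Define $\eta$ by $\eta/\bar\eta=\prod_{i\ge2}\bar p_i/p_i$. This is the error probability at which the first expert exactly balances the others. Regularity means that $\bar p_1\ne\eta$. Put $\tau=\max\{\bar p_1,\eta\}<1/2$.

Let $\nu$ be the marginal of $\mu_{\mathbf p}$ on experts $2,\dots,m$. Then $\eta\,\nu(-u)\le\nu(u)$ for every $u$. So for $x=(1,u)$ and $t\le2\tau$,
$$2M_t(x)=\bar t\,\nu(u)+t\,\nu(-u)\le3\nu(u)+2\bar p_1\nu(-u)\le12P_{\mathbf p}(x).$$
By symmetry and (1),
$$M_t\le6P_{\mathbf p}\quad\text{and}\quad\chi^2(M_t\|P_{\mathbf p})\le12H^2(M_t,P_{\mathbf p})\qquad(0\le t\le2\tau). \tag{12}$$

If $\bar q_1\le2\tau$, then (11) and (12) give
$$I(\mathbf p)\le\chi^2(P_{\mathbf q}\|P_{\mathbf p})\le12\chi^2(P_{\mathbf q}\|M_{\bar q_1})+2\chi^2(M_{\bar q_1}\|P_{\mathbf p})\le Ch^2 .$$

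If $\bar q_1>2\tau$, we replace $\mathbf q$ by another point of $K(\mathbf p)$. Put $t_0=0$ if $\bar p_1>\eta$, and $t_0=\eta$ if $\bar p_1<\eta$. The point $(1-t_0,p_2,\dots,p_m)$ lies in $K(\mathbf p)$. This is witnessed by $(-1,1,\dots,1)$ in the first case, and by its negative in the second.

Put $t_1=\bar p_1+\tau$. Then $|t_0-\bar p_1|\le t_1-\bar p_1$ and $t_1\le2\tau<\bar q_1$. The function $\chi^2(M_t\|P_{\mathbf p})$ is a constant multiple of $(t-\bar p_1)^2$. The function $H^2(M_t,P_{\mathbf p})$ is convex and vanishes at $\bar p_1$. Therefore
$$I(\mathbf p)\le\chi^2(M_{t_0}\|P_{\mathbf p})\le\chi^2(M_{t_1}\|P_{\mathbf p})\le12H^2(M_{t_1},P_{\mathbf p})\le12H^2(M_{\bar q_1},P_{\mathbf p})\le Ch^2.\quad\Box$$

**Proof of Lemma 4.** The list does not change when a column is negated, so we may draw the columns from $\mu_{\mathbf p}$. The constants $C$ below do not depend on $c_1$, which is chosen small at the end.

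We use two standard facts [18, Chapter 4]. The unit sphere of $\mathbb R^k$ has a $1/2$-net of size at most $5^k$, and $\|Y\|\le2\max_b\langle b,Y\rangle$ over this net. It has a $1/4$-net of size at most $9^k$, and $\|W\|\le2\max_{b,b'}b^{\mathsf T}Wb'$ over two such nets.

Put $\sigma=\min\{1,\|\theta\|\}$. We have $I(\mathbf p)\le C\sigma^4$. For $\sigma\le1/2$ this follows from Lemma 8, since $(\frac12,\dots,\frac12)\in K(\mathbf p)$. Otherwise it follows from $I(\mathbf p)\le1$. Also $v_2\ge3/4$ when $\sigma\le1/2$. Hence
$$\delta\le c_1v_2,\qquad\delta\le Cc_1\sigma^4,\qquad\delta/\sigma^2\le Cc_1v_2. \tag{13}$$

It suffices to find a point in the list with
$$\sum_i\frac{(\theta_i'-\theta_i)^2}{v_i'}\le\frac{C\delta}{\sigma^2}. \tag{14}$$
Indeed, if $\sigma\ge1/4$, then (14) gives $\chi^2(P_{\mathbf p}\|P_{\mathbf q})\le\chi^2(\mu_{\mathbf p}\|\mu_{\mathbf q})\le e^{C\delta}-1\le C\delta$. If $\sigma<1/4$, then (13) and (14) give $\|\theta'-\theta\|\le\sigma$. Lemma 8 then gives
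$$\chi^2(P_{\mathbf p}\|P_{\mathbf q})\le C(\|\theta\|+\|\theta'\|)^2\|\theta'-\theta\|^2\le C\delta.$$

Rounding increases the error in each coordinate by at most $1/n$. Also $m/n\le\delta$.

*Case 1: $\theta_1\ge\sigma/2$.* Use item 2 of the list with $j$ the best expert, $t$ the rounding of $\theta_1$, and $s=\frac1N\sum_lx_1^l$. By Hoeffding's inequality and (13), $s\ge\theta_1-2\sqrt\delta\ge\sigma/4$ except with probability $e^{-2N\delta}$. In that case $s$ is among the values tried.

For $i\ge2$ put
$$Y_i=\frac{\hat c_{i1}-s\theta_i}{\sqrt{v_i}}=\frac1N\sum_l\frac{x_1^l(x_i^l-\theta_i)}{\sqrt{v_i}} .$$
Fix a unit vector $b$ and condition on the estimates of the best expert. Then $N\sqrt\delta\,\langle b,Y\rangle$ is a sum of independent centered terms of total variance $N\delta$. Each term is at most $2\sqrt{\delta/v_2}\le1$ in absolute value. Since $e^u\le1+u+u^2$ for $|u|\le1$, the exponential of the sum has mean at most $e^{N\delta}$. So $\langle b,Y\rangle>2\sqrt\delta$ has probability at most $e^{-N\delta}$.

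Hence $\|Y\|\le4\sqrt\delta$ except with probability $5^me^{-N\delta}$. Then
$$\sum_{i\ge2}\frac{(\theta_i'-\theta_i)^2}{v_i}\le\frac{2\|Y\|^2}{s^2}+\frac{2m}{n^2v_2}\le\frac{C\delta}{\sigma^2}.$$
By (13) this implies $|v_i'-v_i|\le2|\theta_i'-\theta_i|\le v_i/2$ for $i\ge2$. Finally $v_1'\ge1/n$, so the first coordinate contributes at most $1/n\le\delta$ to (14). Thus (14) holds.

*Case 2: $\theta_1<\sigma/2$.* Now $\theta_i<1/2$ and $\theta_i^2<\|\theta\|^2/4$ for all $i$. So one of the splits in item 3 has $\|\theta_A\|,\|\theta_B\|\ge\|\theta\|/2$.

For unit vectors $b,b'$ put $U=\langle b,x_A-\theta_A\rangle$ and $U'=\langle b',x_B-\theta_B\rangle$. Then $b^{\mathsf T}(\hat C-\theta_A\theta_B^{\mathsf T})b'$ is the sample mean of
$$\langle b',\theta_B\rangle U+\langle b,\theta_A\rangle U'+UU'.$$
The variables $U,U'$ are independent. By Hoeffding's lemma $\mathbb Ee^{tU}\le e^{t^2/2}$, and likewise for $U'$. For $t^2\le1/2$ it follows that
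$$\mathbb Ee^{tUU'}\le\mathbb Ee^{t^2U^2/2}\le(1-t^2)^{-1/2}\le e^{t^2}.$$
For the middle step, write $e^{t^2U^2/2}$ as the mean of $e^{tUZ}$ over a standard normal $Z$.

Take $t=\pm\sqrt\delta$. Each of the sample means of $U$, $U'$ and $UU'$ exceeds $2\sqrt\delta$ in absolute value with probability at most $2e^{-N\delta}$. So, except with probability $6\cdot9^me^{-N\delta}$,
$$\|M-\theta_A\theta_B^{\mathsf T}\|\le2\|\hat C-\theta_A\theta_B^{\mathsf T}\|+1/n\le C(1+\|\theta\|)\sqrt\delta .$$

Multiply the matrix on the left by the projection orthogonal to $\xi$, which annihilates $M$. This shows that the distance from $\theta_A$ to the line spanned by $\xi$ is at most $C(1+\|\theta\|)\sqrt\delta/\|\theta_B\|\le C\sqrt\delta/\sigma$. The same holds for $\theta_B$ and $\zeta$.

The nearest points on these lines are $s\xi$ and $t\zeta$ with $|s|,|t|\le\sqrt m$. Discretizing $s,t$ and rounding add an error of at most $C\sqrt m/n\le C\sqrt\delta$. So the list contains a point with $\|\theta'-\theta\|\le C\sqrt\delta/\sigma$. By (13), all its $v_i'$ are at least $1/2$, and (14) follows. □
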